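Claude

*Autonomous unpublished manuscript*

UDC 519.21

# ON LARGE DEVIATIONS OF EMPIRICAL OPTIMAL VALUES UNDER THE FIRST HYPERMIXING HYPOTHESIS: THE CRITICAL EXPONENT IS 1/4

We study stochastic optimization problems with arbitrary feasible sets and bounded, time-varying losses. The observations form a stationary sequence satisfying the hypothesis (H-1) of hypermixing with Hölder exponents $\alpha(l)$. Let the observations take finitely many values, and let $\alpha(l)-1=O(l^{-\theta})$ with $\theta>1/4$. We prove that the probability of a fixed deviation of the empirical optimal value from its mean then decreases exponentially, uniformly over all such problems, and that the sequence is a stationary coding of independent variables. The exponential bound extends to totally bounded state spaces if the losses are uniformly Lipschitz in the observation. For $\theta=1/4$ we construct a finite-valued sequence for which both conclusions fail.

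2020 *Mathematics Subject Classification.* Primary 60F10, 60G10; Secondary 90C15, 37A35.

*Key words and phrases.* Large deviations, stochastic programming, hypermixing, concentration of measure, Bernoulli property.

---

Consider the problem of minimizing

$$\bar F_N(x)=EF_N(x),\qquad x\in X_N,\tag{1}$$

when one can only observe the empirical function

$$F_N(x)=\frac1N\sum_{k=1}^N f_k(x,\xi_k),\qquad x\in X_N.\tag{2}$$

Here $X_N$ is any nonempty set, and $\{\xi_i,\ i\in\mathbb Z\}$ is a strictly stationary sequence in a totally bounded pseudometric space $(Y,\rho)$ with $\rho\le1$. The losses may depend on $N$, and they satisfy

$$0\le f_k\le1,\qquad |f_k(x,y)-f_k(x,y')|\le\rho(y,y').\tag{3}$$

For a finite $Y$ with the discrete metric, the second requirement follows from the first. Put

$$v_N=\inf_{x\in X_N}F_N(x),\qquad \Delta_N=\sup_{x\in X_N}|F_N(x)-\bar F_N(x)|.$$

Kaniovski, King and Wets [1] estimated large deviations of empirical solutions for independent observations. Knopov and Kasitskaya [2] treated dependent observations, with one loss $f$ and one compact feasible set. They assumed that the functions $f(\cdot,y)$ lie in a compact set for the uniform norm, which gives (3) after rescaling. Of the two hypotheses that define hypermixing [3, 4], they needed only the first, (H-1), and with no rate. We ask whether (H-1) still gives exponential bounds in the general model (1)–(3). This model includes, for example, fitting an arbitrary family of trajectories to the data.

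For independent observations, $v_N$ and $\Delta_N$ are exponentially concentrated by the bounded differences inequality [5]. Its extensions [6–8] require coupling or total variation bounds for the conditional law of the future, uniformly in the past. For finite $Y$, Marton and Shields [9] showed that exponential concentration forces the sequence to be Bernoulli, that is, a stationary coding of independent variables. Classical sufficient conditions for the Bernoulli property are absolute regularity [10] and strong mixing at a superexponential rate [11]. None of these conditions is assumed here.

The answer turns out to depend on the rate in (H-1). **The condition $\alpha(l)-1=O(l^{-\theta})$ guarantees exponential decrease of $P\{|v_N-Ev_N|\ge\varepsilon\}$, for all $\varepsilon>0$ and all problems (1)–(3), if and only if $\theta>1/4$** (Theorems 6 and 7). For finite-valued sequences, the same exponent is critical for the Bernoulli property (Theorems 3 and 7).

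The number $1/4$ comes from a bootstrap. Suppose that, after a small change of the data, blocks of length $n$ share information $n^{-z}$ per letter. We show that $z$ can then be improved almost to $\theta+z^2$. The map $z\mapsto\theta+z^2$ has no real fixed point exactly when $\theta>1/4$. The example for $\theta=1/4$ is modelled on the fixed point $z=1/2$. Since (H-1) bounds the maximal correlation at distance $l$ by $\alpha(l)-1$, it is also a counterexample in Ornstein's question on strong mixing [12, Question 4], but our subject is the exponent.

We begin with the definitions and the known results that will be used.

**Definition 1.** [3, 4]. Intervals $I_1<\dots<I_p$ of integers, possibly infinite, are *$l$-separated* if $\min I_j-\max I_{j-1}\ge l$ for $j\ge2$. Random variables $\eta_1,\dots,\eta_p$ are *$l$-separated* if $\eta_j$ is a measurable function of $(\xi_i,\ i\in I_j)$ for such intervals. The hypothesis (H-1) states that, for some $l_0\ge0$ and some non-increasing function $\alpha(l)\to1$,

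$$E|\eta_1\cdots\eta_p|\le\prod_{j=1}^p\|\eta_j\|_{\alpha(l)}\tag{H-1}$$

for all $p\ge2$, $l>l_0$ and $l$-separated $\eta_1,\dots,\eta_p$. The sequence is *hypermixing* if, in addition,

$$|\operatorname{Cov}(\eta_1,\eta_2)|\le\gamma(l)\|\eta_1\|_{\beta(l)}\|\eta_2\|_{\beta(l)}\tag{H-2}$$

for $l$-separated pairs, where $\gamma(l)\to0$ and $0\le\beta(l)-1=O(1/l)$.

The hypothesis (H-1) implies ergodicity. Indeed, if $G_n$ is the $n$-th shift of a cylinder event $G$, then $\limsup P(G\cap G_n)\le P(G)^2$. By approximation this holds for every event, so invariant events are trivial.

For words of equal length over a finite alphabet $A$, let $d$ be the proportion of places where they differ. Let $\bar d(\nu,\nu')$ be the minimum of $Ed$ over couplings of $\nu$ and $\nu'$. This metric is jointly convex and is bounded by the total variation distance. By Kantorovich duality it equals the maximum of $\int\varphi\,d\nu-\int\varphi\,d\nu'$ over functions $\varphi$ that are 1-Lipschitz for $d$.

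We write $\mathcal L$ for a law, $H$ for entropy, $I$ for mutual information and $D$ for relative entropy. All auxiliary random variables in entropy computations take finitely many values. The *total correlation* of $W=(W_1,\dots,W_p)$ is

$$TC(W)=\sum_jH(W_j)-H(W)=\sum_jI(W_j;W_{<j}).$$

If $W_j\in A^n$ and $\lambda_j$ are laws on $A^n$, then successive coupling and Pinsker's inequality give Marton's bounds [6]:

$$\bar d\Big(\mathcal L(W),\bigotimes_j\lambda_j\Big)\le\frac1p\sum_{j=1}^pE\,\bar d\big(\mathcal L(W_j\mid W_{<j}),\lambda_j\big)\le\sqrt{\frac{D(\mathcal L(W)\,\|\bigotimes_j\lambda_j)}{2p}}.\tag{4}$$

A *channel* is a Markov kernel between finite sets. Channels applied to different blocks always use independent randomness.

**Definition 2.** Let $\{\xi_i\}$ take values in a finite set $A$, and let $\mu_n=\mathcal L(\xi_1,\dots,\xi_n)$. The sequence is *Bernoulli* if it has the law of a measurable shift-equivariant function of an i.i.d. sequence. Put

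$$\omega(n)=\sup_{p\ge1}\bar d(\mu_{np},\mu_n^{\otimes p}).$$

**Theorem 1.** [13, Section IV.1]. *A finite-valued stationary ergodic sequence is Bernoulli if and only if $\omega(n)\to0$.*

**Theorem 2.** [14]. *If $1<\alpha\le2$ and $\eta\in L^\alpha(P)$ is real, then $(E\eta)^2+(\alpha-1)\|\eta-E\eta\|_\alpha^2\le\|\eta\|_\alpha^2$.*

Until Theorem 6, the sequence takes values in a finite set $A$. We first express (H-1) through entropy. The duality used for this is standard [15, 16].

**Lemma 1.** *Assume (H-1), and let $l>l_0$ and $\alpha=\alpha(l)$. Let $B=(B_1,\dots,B_p)$ consist of the restrictions of $\{\xi_i\}$ to finite $l$-separated intervals. For every random vector $B'$ with values in the same space as $B$,*

$$\sum_jD(\mathcal L(B'_j)\|\mathcal L(B_j))\le\alpha D(\mathcal L(B')\|\mathcal L(B)),\tag{5}$$

$$TC(B')\le\alpha D(\mathcal L(B')\|\mathcal L(B))+(\alpha-1)H(B').\tag{6}$$

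*If each $W_j$ is obtained from $B_j$ through a channel, then*

$$TC(W)\le(\alpha-1)\sum_jI(B_j;W_j).\tag{7}$$

*Proof.* Write $D=D(\mathcal L(B')\|\mathcal L(B))$, which we may assume finite. Let $g_j$ be the density of $\mathcal L(B_j')$ with respect to $\mathcal L(B_j)$. By (H-1), $E\prod_jg_j(B_j)^{1/\alpha}\le1$. The variational formula for relative entropy gives $E\ln\prod_jg_j(B'_j)^{1/\alpha}\le D$, which is (5).

Applying (H-1) to indicators, we get $P\{B=y\}^\alpha\le\prod_jP\{B_j=y_j\}$. Since cross-entropy is at least entropy, it follows that $\alpha D\ge-\alpha H(B')+\sum_jH(B_j')$. This is (6).

For $j\ge2$, let $B^-$ be the restriction of the sequence to the smallest interval containing the first $j-1$ intervals. Apply (5) for the two blocks $(B^-,B_j)$ to their conditional law given $W_j$, and average. We obtain

$$I(W_j;B^-)+I(W_j;B_j)\le\alpha I(W_j;B^-,B_j)=\alpha I(W_j;B_j).$$

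Since $I(W_j;W_{<j})\le I(W_j;B^-)$, summation gives (7). ∎

The next lemma is a mutual information version of Austin's decomposition of a measure into concentrated measures [17]. The deletion of coordinates and the use of dual total correlation come from that paper. We give a direct variational proof of the form we need.

**Lemma 2.** *Let $W=(W_1,\dots,W_p)$ with $W_j\in A^n$, and let $0<\delta<1$. There is a variable $U$, obtained from $W$ through a channel, such that $I(U;W)\le2\,TC(W)/\delta$ and, for every $V$ jointly distributed with $(U,W)$,*

$$E\,\bar d\big(\mathcal L(W\mid U,V),\mathcal L(W\mid U)\big)\le\delta+\sqrt{I(V;W\mid U)/p}.\tag{8}$$

*Proof.* Start with $T=\{1,\dots,p\}$. As long as some $j\in T$ satisfies $I(W_j;W_{T\setminus j})>TC(W)/(\delta p)$, delete it from $T$. Each deletion reduces $TC(W_T)$ by this mutual information, so fewer than $\delta p$ indices are deleted.

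For a law $\lambda$ on $(A^n)^T$ define

$$J(\lambda)=H(\lambda)-\sum_{j\in T}H_\lambda(W_j\mid W_{T\setminus j}),\qquad \Psi(\lambda)=J(\lambda)-\tfrac12H(\lambda).$$

The chain rule gives $J\ge0$. By the choice of $T$,

$$J(\mathcal L(W_T))\le\sum_{j\in T}I(W_j;W_{T\setminus j})\le TC(W)/\delta.$$

Among the finite mixtures $\mathcal L(W_T)=\sum_u\pi_u\lambda_u$ with $\pi_u>0$, choose one that minimizes $\sum_u\pi_u\Psi(\lambda_u)$. It exists because the graph of $\Psi$ has a compact convex hull. Let $U$ be the index of the component, generated from $W_T$. Comparison with the trivial mixture gives

$$\tfrac12I(U;W)+\sum_u\pi_uJ(\lambda_u)\le J(\mathcal L(W_T)).$$

This proves the bound on $I(U;W)$.

Fix a component $\lambda=\lambda_u$ and a law $\lambda'\ll\lambda$. For small $t>0$, the measure $\lambda^t=\lambda+t(\lambda-\lambda')$ is a law, and $(1+t)\lambda=t\lambda'+\lambda^t$. By minimality,

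$$\Psi(\lambda')-\Psi(\lambda)+\frac{\Psi(\lambda^t)-\Psi(\lambda)}t\ge0.$$

With $H$ in place of $\Psi$, the left side tends to $-D(\lambda'\|\lambda)$ as $t\to0$, and likewise for the entropy of each marginal. Consequently,

$$D(\lambda'\|\lambda)\le2\sum_{j\in T}E_{\lambda'}D\big(\lambda'(\cdot\mid W_{T\setminus j})\,\|\,\lambda(\cdot\mid W_{T\setminus j})\big).\tag{9}$$

We now use Herbst's argument. Let $\varphi$ change by at most $1/p$ when one block is changed, let $E_\lambda\varphi=0$, and put $\Lambda(s)=\ln E_\lambda e^{s\varphi}$. Take $d\lambda'=e^{s\varphi-\Lambda(s)}d\lambda$ with $s>0$ in (9). A variable with range at most $1/p$ has variance at most $1/(4p^2)$ under every law. Hence each conditional relative entropy is at most $\int_0^s t\,dt/(4p^2)=s^2/(8p^2)$.

Thus $s\Lambda'(s)-\Lambda(s)\le s^2/(4p)$, and integration gives $\Lambda(s)\le s^2/(4p)$. For an arbitrary $\lambda'\ll\lambda$ we conclude that

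$$E_{\lambda'}\varphi\le\inf_{s>0}\frac{D(\lambda'\|\lambda)+\Lambda(s)}s\le\sqrt{D(\lambda'\|\lambda)/p}.$$

By Kantorovich duality, $\lambda'$ and $\lambda$ can be coupled so that the blocks in $T$ contribute at most $\sqrt{D(\lambda'\|\lambda)/p}$ to $Ed$. The deleted blocks contribute at most $\delta$. Taking $\lambda'=\mathcal L(W_T\mid U,V)$ and applying Jensen's inequality, we obtain (8). ∎

**Theorem 3.** *Let a stationary sequence with values in a finite set $A$ satisfy (H-1) with $\alpha(l)\le1+C_0l^{-\theta}$, where $\theta>1/4$. Then $\omega(n)\le Cn^{-a}$ for all $n$, with constants $C,a>0$ depending only on $C_0$, $\theta$, $l_0$ and $|A|$. In particular, the sequence is Bernoulli.*

*Proof.* Constants and thresholds below depend only on the listed quantities and on the exponents chosen in the proof. Fix $\vartheta\in(1/4,\theta)$ and put $l_n=\lceil n^{\vartheta/\theta}\rceil$. For large $n$ we have $l_0<l_n<n$ and

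$$\alpha(l_n)-1\le C_0n^{-\vartheta}.\tag{10}$$

Call a number $z>0$ *attainable* if there are $C,a>0$ and, for all large $n$, channels $K_n$ from $A^n$ to $A^n$ with the following properties. The channel $K_n$ preserves $\mu_n$ and ignores the last $l_n$ letters of its input. Moreover, for every $p$, its outputs $W=(W_1,\dots,W_p)$ on $p$ consecutive $n$-blocks of $\{\xi_i\}$ satisfy

$$\bar d(\mathcal L(W),\mu_{np})\le Cn^{-a},\qquad TC(W)\le Cpn^{1-z}.\tag{11}$$

The first inequality compares laws only. An output need not be close to its own input.

The number $\vartheta$ is attainable. Keep the first $n-l_n$ letters, and draw the rest afresh from their conditional law under $\mu_n$. This changes a proportion at most $l_n/n$ of the letters. The second inequality in (11) follows from (7) and (10).

We claim that

$$\text{if }z\le1\text{ is attainable, then so is every positive }z'<\vartheta+z^2.\tag{12}$$

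The channels for $z$ will be used at two scales. Fix $0<y<z$ and $\epsilon>0$ with $\vartheta+yz-\epsilon\ge z'$. For large $N$ put $n=\lfloor N^y\rfloor$ and $p=\lfloor N/n\rfloor$.

*The smaller scale.* Let $B$ have law $\mu_N$. By (11), we can couple $B$ with $\widetilde W\in(A^n)^p$ so that $TC(\widetilde W)\le CN^{1-yz}$ and the expected distance from $\widetilde W$ to the first $np$ letters of $B$ is at most $Cn^{-a}$. Generate $U$ from $\widetilde W$ by Lemma 2 with $\delta=N^{-\epsilon}$. Then

$$I(U;B)\le I(U;\widetilde W)\le CN^{1-yz+\epsilon}.\tag{13}$$

Let $V$ be jointly distributed with $(B,U)$. We may realize $\widetilde W$ so that it is conditionally independent of $V$ given $(B,U)$. Then $I(V;\widetilde W\mid U)\le I(V;B\mid U)$. Replacing $\widetilde W$ by $B$ in the two conditional laws in (8) costs at most $2Cn^{-a}+n/N$. Since $y<1$, there is $a_1>0$ such that

$$E\,\bar d\big(\mathcal L(B\mid U,V),\mathcal L(B\mid U)\big)\le CN^{-a_1}+\sqrt{I(V;B\mid U)/p}.\tag{14}$$

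*The larger scale.* Put $\lambda_u=\mathcal L(B\mid U=u)$. Define $K_N'$ as the composition of three channels: first $K_N$, then $\mathcal L(U\mid B)$, and then $u\mapsto\lambda_u$. It preserves $\mu_N$ and ignores the last $l_N$ letters.

Apply it to $m$ consecutive $N$-blocks $B_j$, and denote the stages by

$$B_j\longrightarrow W_j\longrightarrow U_j\longrightarrow W_j'.$$

Each pair $(W_j,U_j)$ has the law of $(B,U)$, so $I(B_j;W_j')\le I(U;B)$. By (7), (10) and (13),

$$TC(W')\le CmN^{1-\vartheta-yz+\epsilon}\le CmN^{1-z'}.$$

It remains to compare the laws of $W$ and $W'$. Put $\mathbf U=(U_1,\dots,U_m)$ and $V_j=(\mathbf U,W_{<j})$. Since $H(\mathbf U\mid W)=\sum_jH(U_j\mid W_j)$, we have

$$\sum_jI(V_j;W_j\mid U_j)=\sum_jH(W_j\mid U_j)-H(W\mid\mathbf U)=TC(W)-TC(\mathbf U)\le CmN^{1-z}.$$

Given $\mathbf U$, the law of $W'$ is $\bigotimes_j\lambda_{U_j}$. Apply the first inequality of (4) conditionally on $\mathbf U$, and then (14) and Jensen's inequality:

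$$\begin{aligned}\bar d(\mathcal L(W),\mathcal L(W'))&\le\frac1m\sum_jE\,\bar d\big(\mathcal L(W_j\mid V_j),\lambda_{U_j}\big)\\&\le CN^{-a_1}+\sqrt{CN^{1-z}/p}\le CN^{-a_1}+CN^{-(z-y)/2}.\end{aligned}$$

The bound does not depend on $m$. Together with (11) for $W$, it proves (12).

Now $\vartheta+z^2-z\ge\vartheta-1/4>0$ for every $z$. So finitely many applications of (12) give an attainable $z>1$. For the corresponding outputs, $D(\mathcal L(W)\|\mu_n^{\otimes p})=TC(W)$. By (4) and (11),

$$\omega(n)\le Cn^{-a}+Cn^{-(z-1)/2}$$

for large $n$. Enlarging $C$ covers the other $n$. The last assertion follows from Theorem 1. ∎

Approximation by independent blocks does not by itself control exponentially rare events. For these we use (H-1) again. The following estimate is a quantitative counterpart, under (H-1), of the criterion in [9].

**Theorem 4.** *Let a stationary sequence with values in a finite set $A$ satisfy (H-1). Let $\varepsilon>0$, $n\ge1$ and $l>l_0$ be such that $\alpha(l)\le2$ and*

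$$\frac1n+2\omega(n)+2\sqrt{(\alpha(l)-1)\,n\ln|A|}\le\frac\varepsilon2.\tag{15}$$

*Then, for every $N$ and every $\varphi:A^N\to\mathbb R$ that is 1-Lipschitz for $d$,*

$$\mu_N\Big\{\Big|\varphi-\int\varphi\,d\mu_N\Big|\ge\varepsilon\Big\}\le6\exp\Big\{-\frac{\varepsilon^2N}{144\,nl}\Big\}.\tag{16}$$

*If $\omega(n)\to0$, such $n$ and $l$ exist for every $\varepsilon>0$.*

*Proof.* Put $r=nl$. We show that every law $\nu$ on $A^N$ with $D=D(\nu\|\mu_N)<\infty$ satisfies

$$\bar d(\nu,\mu_N)\le\frac\varepsilon2+6\sqrt{\frac{r(1+D)}N}.\tag{17}$$

This is trivial for $N<2r$. Otherwise, place in $[1,N]$ a family of $p=\lfloor N/(r+l)\rfloor\ge N/(4r)$ intervals of length $r$, with gaps of length $l$. They cover all but a proportion at most $1/n+2r/N$ of the sites.

Let $B'=(B_1',\dots,B'_p)$ be the restrictions to these intervals of a word with law $\nu$. By (5) and (6),

$$\sum_jD(\mathcal L(B_j')\|\mu_r)\le2D,\qquad TC(B')\le2D+(\alpha(l)-1)pr\ln|A|.\tag{18}$$

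Let $\lambda=\mu_n^{\otimes l}$. Couple $B'_j$ optimally with a word $W$ of law $\lambda$, conditionally independent of $B'_{<j}$ given $B'_j$. Then

$$Ed(B'_j,W)\le\omega(n)+\sqrt{D(\mathcal L(B'_j)\|\mu_r)/2}.$$

Also $I(W;B'_{<j})\le I(B'_j;B'_{<j})$. Applying (4) to $\mathcal L(W\mid B'_{<j})$, we get

$$E\,\bar d\big(\mathcal L(B'_j\mid B'_{<j}),\lambda\big)\le\omega(n)+\sqrt{\frac{D(\mathcal L(B'_j)\|\mu_r)}2}+\sqrt{\frac{I(B'_j;B'_{<j})}{2l}}.$$

Average over $j$ and use (4) and (18):

$$\bar d(\mathcal L(B'),\lambda^{\otimes p})\le\omega(n)+2\sqrt{D/p}+\sqrt{(\alpha(l)-1)\,n\ln|A|}.$$

The same bound holds for $\nu=\mu_N$, with $D=0$. Add the two bounds and the proportion of uncovered sites. By (15), the sum is at most $\varepsilon/2+4\sqrt{rD/N}+2r/N$, which gives (17).

Now let $G=\{\varphi-\int\varphi\,d\mu_N\ge\varepsilon\}$ have positive measure, and take $\nu=\mu_N(\cdot\mid G)$. Then $\bar d(\nu,\mu_N)\ge\varepsilon$ and $D=-\ln\mu_N(G)$. By (17), $D\ge\varepsilon^2N/(144r)-1$. The same argument applies to $-\varphi$, and (16) follows because $2e<6$. For the last assertion, choose first $n$ and then $l$ large. ∎

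We turn to the exponent $1/4$. The example has a hierarchy of scales, as do the classical non-Bernoulli processes [18]. Its building block is the storage of a field element as the inner product of two long vectors, a device from randomness extraction and cryptography [19, 20].

**Lemma 3.** *Let $\mathbb F$ be a field with $Q$ elements, and let $4\le L\le Q$. For $u,v\in\Sigma=\mathbb F^{L+1}$ put*

$$[u,v]=u_0+v_0+u_1v_1+\dots+u_Lv_L.$$

*For $e\in\mathbb F$, let $P_e$ be the uniform law on $\{(u,v):[u,v]=e\}$. Both marginals of $P_e$ are uniform. Moreover, for all $f,g\ge0$ and $\alpha\ge L/(L-2)$,*

$$\int f(u)g(v)\,dP_e\le\|f\|_\alpha\|g\|_\alpha,$$

*where the norms refer to the uniform law on $\Sigma$.*

*Proof.* The marginals are uniform because of the terms $u_0$ and $v_0$. It suffices to treat $\alpha=L/(L-2)\le2$. The density of $P_e$ with respect to the uniform law on $\Sigma^2$ is $1+k(u,v)$, where

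$$k(u,v)=\sum_{\chi\ne1}\chi([u,v]-e)$$

and $\chi$ runs over the additive characters of $\mathbb F$. By Parseval's identity, each summand is the kernel of an operator of norm $Q^{-L/2}$ on $L^2$.

So the operator with kernel $k$ has norm at most $Q^{1-L/2}$ on $L^2$, and at most $Q$ from $L^1$ to $L^\infty$. By the Riesz–Thorin theorem with parameter $4/L$, its norm from $L^\alpha$ to $L^{\alpha/(\alpha-1)}$ is at most $Q^{-1}\le\alpha-1$. The kernel has mean zero in each variable. Hence

$$\int fg\,dP_e\le Ef\,Eg+(\alpha-1)\|f-Ef\|_\alpha\|g-Eg\|_\alpha.$$

The Cauchy–Schwarz inequality and Theorem 2 complete the proof. ∎

**Theorem 5.** *For every $c>0$ there exist a finite set $A$, a number $\varepsilon_0>0$, integers $s_k\to\infty$ and stationary laws $\mu,\mu^{(1)},\mu^{(2)},\dots$ on $A^{\mathbb Z}$ with the following properties.*

*(i) Each of these laws satisfies (H-1) with $l_0=0$ and $\alpha(l)=1+c\,l^{-1/4}$.*

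*(ii) For all $k$ and $N$, the marginals on $A^N$ satisfy $\mu_N\ge(1-1/s_k)^N\mu_N^{(k)}$.*

*(iii) If $\xi,\xi'$ are jointly stationary with laws $\mu,\mu^{(k)}$, then $P\{\xi_0\ne\xi_0'\}\ge2\varepsilon_0$.*

*Proof.* We construct sequences $Z^0,Z^1,\dots$. Each has rare *markers* that carry words, and a blank symbol elsewhere. The words of $Z^{k+1}$ are stored, with redundancy, in the inner products between words of $Z^k$.

*Parameters.* We may assume $c\le1$. Let $M$ be a large integer. For $k\ge0$ put

$$s_k=2^{M(2^{k+3}-k-6)},\qquad t_k=2^{k+6}.$$

Direct computation gives

$$\frac{s_{k+1}}{s_k}=2^{M(k+4)/4}\,s_{k+2}^{1/4}.\tag{19}$$

At level $k$ write $s=s_k$, $s'=s_{k+1}$, $t=t_k$, and define

$$w=ts,\quad g=\frac s{t^2},\quad q=ts',\quad m=\frac{s'}{t^2s},\quad R=3tq,\quad S=2t^4,\quad Q=2q^2,\quad L=\Big\lceil\frac{2R^{1/4}}c\Big\rceil+2.$$

We attach the index $k$ to these numbers when necessary. For large $M$ and all $k$, the numbers $w,g,q,m,Q$ are positive integer powers of two, and $4\le L\le Q$. Also

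$$L/(L-2)\le1+cR^{-1/4}.\tag{20}$$

Take $\mathbb F$ and $\Sigma$ from Lemma 3. A *word of level $k$* is a tuple of $2S$ elements $u^1,\dots,u^S,v^1,\dots,v^S$ of $\Sigma$, which we call *shares*. Let $\mathcal W_k$ be the set of these words, and let $A_k$ consist of $\mathcal W_k$ and the blank. With $C$ depending only on $c$,

$$\log_2|\mathcal W_{k+1}|=4t_{k+1}^4(L_{k+1}+1)\log_2Q_{k+1}\le CM2^{6k}s_{k+2}^{1/4}.$$

By (19), we can fix $M$ so large that the right side is at most $m_k$ for every $k$. This is where the exponent $1/4$ is used.

We can therefore assign to the words $W\in\mathcal W_{k+1}$ distinct polynomials $\Phi_W$ of degree less than $m$ over the field with $q$ elements, as in a Reed–Solomon code. Label the elements of that field by $1,\dots,q$. Two distinct polynomials agree at fewer than $m$ points. Also fix an injection of $\{1,\dots,q\}^2\cup\{*\}$ into $\mathbb F$.

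*Passage from $Z^{k+1}$ to $Z^k$.* For $a\in\mathbb Z$ define $e(a)\in\mathbb F$ as follows. If $Z^{k+1}$ has no marker in $(a,a+q]$, put $e(a)=*$. Otherwise let $a^+$ be the first such marker, let $W$ be its word, and put

$$e(a)=\big(a^+-a,\ \Phi_W(a^+-a)\big).\tag{21}$$

Make each site a marker of level $k$ with probability $1/s$, independently of the other sites and of the higher levels. Divide the set of integers

$$\mathcal D=\bigcup_{j=1}^t[2jq-w,\ 2jq+w)$$

into $S$ intervals of length $g$. Call a pair $a<b$ of markers of level $k$ an *edge* if $b-a\in\mathcal D$ and there are no markers of this level in $(a,a+g)\cup(b-g,b)$. Its *type* $\sigma$ is the number of the interval containing $b-a$. The last condition on an edge ensures that two edges of the same type have different left ends and different right ends.

For each edge $(a,b)$ of type $\sigma$, draw the share $u^\sigma$ at $a$ and the share $v^\sigma$ at $b$ jointly from $P_{e(a)}$. Draw all remaining shares uniformly. All these draws are conditionally independent. This defines $Z^k$, and every edge satisfies

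$$[u^\sigma(a),v^\sigma(b)]=e(a).\tag{22}$$

Let $\Gamma$ be the sequence consisting of $Z^{k+1}$ and the marker indicators of level $k$. The construction has the following *locality property*: for every interval $I$, the conditional law of $Z^k|_I$ given $\Gamma$ depends only on $\Gamma|_I$. Indeed, whether $(a,b)$ is an edge, its type and the value $e(a)$ are determined by $\Gamma|_{[a,b]}$, because all elements of $\mathcal D$ are at least $q$. An edge with only one end in $I$ contributes a uniform share, exactly as if the edge were absent.

For $K\ge1$, let all levels $k\ge K$ be blank, and generate $Z^{K-1},\dots,Z^0$ successively. Denote the law of the whole array by $\mathbb P^{(K)}$. It is shift invariant. Let $\mathbb P$ be a weak limit point of these laws as $K\to\infty$, on the compact space $\prod_kA_k^{\mathbb Z}$. Under $\mathbb P$, the marker indicators of level $k$ are i.i.d. with mean $1/s_k$, and (22) holds at every level. Put $A=A_0$, and let $\mu^{(K)}$ and $\mu$ be the laws of $Z^0$ under $\mathbb P^{(K)}$ and $\mathbb P$.

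*Proof of (i).* Say that a random vector $(\zeta_1,\dots,\zeta_p)$ has property $\mathcal H_\alpha$ if $E\prod_jf_j(\zeta_j)\le\prod_j\|f_j(\zeta_j)\|_\alpha$ for all $f_j\ge0$. Vectors with independent coordinates have this property for every $\alpha\ge1$.

If independent vectors $\zeta$ and $\zeta'$ have it, then so does $((\zeta_j,\zeta_j'))_{j\le p}$. To see this, integrate first over $\zeta$, and then apply the property of $\zeta'$ to the functions $(E_\zeta f_j^\alpha)^{1/\alpha}$. This is the usual tensorization argument, as in [21].

Fix finite $l$-separated intervals $I_1,\dots,I_p$, and put $\alpha=1+cl^{-1/4}$. We show by downward induction on $k$ that $(Z^k|_{I_j})_j$ has property $\mathcal H_\alpha$ under $\mathbb P^{(K)}$. This is trivial for $k=K$. If it holds for $k+1$, then $(\Gamma|_{I_j})_j$ has the property by tensorization.

If $l>R_k$, no edge of level $k$ joins two of the intervals. If $l\le R_k$, then (20) shows that Lemma 3 applies to each such edge. In both cases, tensorization over the edges and the remaining shares gives

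$$E\Big[\prod_jf_j(Z^k|_{I_j})\,\Big|\,\Gamma\Big]\le\prod_j\Big(E\big[f_j(Z^k|_{I_j})^\alpha\mid\Gamma\big]\Big)^{1/\alpha}.$$

By locality, the $j$-th factor on the right is a function of $\Gamma|_{I_j}$. Taking expectations and using the property of $\Gamma$ completes the induction.

The inequality for $Z^0$ passes to the weak limit. It extends to infinite intervals by martingale approximation of bounded functions, followed by monotone convergence.

*Proof of (ii).* Let $K>k$. By repeated use of locality, the conditional law of $Z^0|_{[1,N]}$ given $Z^k$ depends only on $Z^k|_{[1,N]}$. It equals $\mu_N^{(k)}$ when this restriction is blank, which has probability $(1-1/s_k)^N$. Thus $\mu_N^{(K)}\ge(1-1/s_k)^N\mu_N^{(k)}$, and we pass to the limit in $K$.

*Proof of (iii).* Take a stationary coupling of $\mu$ and $\mu^{(K)}$. Extend it to jointly stationary arrays $Z,\widetilde Z$ with laws $\mathbb P,\mathbb P^{(K)}$, by drawing each array from its conditional law given its level zero. Let $\tau_k(i)$ be the first marker of $Z^k$ strictly to the right of $i$, and put

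$$G_k=\{i:\ \widetilde Z^k_{\tau_k(i)}=Z^k_{\tau_k(i)}\},\qquad\delta_k=P\{0\in G_k\}.$$

The *density* of a stationary random set is the probability that it contains $0$. We claim that

$$\delta_{k+1}\ge\delta_k-9/t_k,\qquad0\le k<K.\tag{23}$$

Call a marker of level $k$ *isolated* if no other marker of the same sequence lies at distance less than $g$. Let $G'$ consist of those $i\in G_k$ for which $\tau_k(i)\le i+w$ and $\tau_k(i)$ is isolated in both $Z^k$ and $\widetilde Z^k$.

We have $P\{\tau_k(0)>w\}\le\exp(-t)\le1/t$. The probability that either sequence has a non-isolated marker in $(0,w]$ is at most $4wg/s^2=4/t$. So $G'$ has density at least $\delta_k-5/t$.

Let $G''$ consist of those $i\in G'$ for which $i+2jq\in G'$ for some $1\le j\le t$. The events $\{2jq\in G'\setminus G''\}$, $0\le j\le t$, are disjoint and equally probable. So $G''$ has density at least $\delta_k-6/t$.

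For $i\in G''$ and a corresponding $j$, put $a=\tau_k(i)$ and $b=\tau_k(i+2jq)$. Then $|b-a-2jq|<w$, so $(a,b)$ is an edge of the same type in both arrays. The two arrays have the same word at $a$ and the same word at $b$. By (22),

$$e(a)=\tilde e(a),\tag{24}$$

where $\tilde e$ is formed from $\widetilde Z^{k+1}$.

Let $G'''$ consist of those $i\in G''$ with $w<\tau_{k+1}(i)-i\le q$. This removes density at most $w/s'+\exp(-t)\le2/t$. For $i\in G'''$, put $a=\tau_k(i)$ and $h=\tau_{k+1}(i)$. Then $i<a<h\le a+q$, so $a^+=h$. By (21) and (24), the site $h$ is also a marker of $\widetilde Z^{k+1}$, and the polynomials of the two words at $h$ agree at $h-a$.

If these two words differ, there are fewer than $m$ possible values of $a$. Each of them arises from at most $w$ sites $i$. Thus every marker $h$ of $Z^{k+1}$ equals $\tau_{k+1}(i)$ for at most $mw$ sites $i\in G'''\setminus G_{k+1}$. By stationarity, the density of $G'''\setminus G_{k+1}$ is at most $mw/s'=1/t$. This proves (23).

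The sequence $\widetilde Z^K$ is blank, so $\delta_K=0$. Hence $\delta_0\le\sum_k9/t_k=9/32$. With probability at least $1-9/32-\exp(-64)>1/2$, we therefore have both $0\notin G_0$ and $\tau_0(0)\le w_0$. On this event $Z^0$ and $\widetilde Z^0$ differ somewhere in $(0,w_0]$. So (iii) holds with $\varepsilon_0=1/(4w_0)$, which does not depend on $K$. ∎

We now return to the optimization problems.

**Theorem 6.** *Let $\{\xi_i\}$ be a stationary sequence in a totally bounded pseudometric space $(Y,\rho)$, $\rho\le1$, that satisfies (H-1). Assume one of the following:*

*(a) $\alpha(l)\le1+C_0l^{-\theta}$ with $\theta>1/4$;*

*(b) the hypothesis (H-2) holds.*

*Then for every $\varepsilon>0$ there is $c(\varepsilon)>0$ such that, for all $N$ and all problems (1)–(3),*

$$P\{|v_N-Ev_N|\ge\varepsilon\}\le6e^{-c(\varepsilon)N},\qquad P\{|\Delta_N-E\Delta_N|\ge\varepsilon\}\le6e^{-c(\varepsilon)N}.\tag{25}$$

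*Outside the second event, every minimum point $x_N$ of (2) satisfies*

$$\bar F_N(x_N)-\inf_{X_N}\bar F_N\le2E\Delta_N+2\varepsilon.\tag{26}$$

*In case (a) with $Y$ finite, one can take $c(\varepsilon)=c_1\varepsilon^\kappa$, where $c_1,\kappa>0$ depend only on $C_0$, $\theta$, $l_0$ and $|Y|$.*

*Proof.* Both statistics take values in $[0,1]$, so we may assume $\varepsilon\le1$. By (3), each has the form $\varphi(\xi_1,\dots,\xi_N)$, where

$$|\varphi(y)-\varphi(y')|\le\frac1N\sum_k\rho(y_k,y_k').$$

In particular, both are measurable.

Choose a Borel map $\pi$ from $Y$ to a finite subset $A$ with $\rho(y,\pi y)\le\varepsilon/4$. If $Y$ is finite, take the identity. The sequence $\{\pi\xi_i\}$ inherits the hypotheses, and $\varphi$ is 1-Lipschitz for $d$ on $A^N$. A deviation $\varepsilon$ of $\varphi(\xi)$ from its mean implies a deviation at least $\varepsilon/2$ of $\varphi(\pi\xi)$ from its mean. By Theorem 4, applied with $\varepsilon/2$, it suffices to show that $\omega(n)\to0$ for $\{\pi\xi_i\}$.

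In case (a), Theorem 3 gives $\omega(n)\le Cn^{-a}$, where we may take $a\le1$. For a fixed alphabet, (15) then holds with $n$ of order $\varepsilon^{-1/a}$ and $l$ of order $(n/\varepsilon^2)^{1/\theta}$. This gives the power form of $c(\varepsilon)$.

In case (b), fix $0<\delta<1$ and put $l=\lceil\delta n\rceil$, with $n$ large. Let $B=(\pi\xi_{l+1},\dots,\pi\xi_n)$, and let $\mathcal P$ be generated by the $\xi_i$ with $i\le0$. Apply (H-2) to the indicator of $\{B=y\}$ and the sign of $P\{B=y\mid\mathcal P\}-P\{B=y\}$. Summing over $y$, we get

$$E\sum_y\big|P\{B=y\mid\mathcal P\}-P\{B=y\}\big|\le\gamma(l)\sum_yP\{B=y\}^{1/\beta(l)}\le\gamma(l)|A|^{n(\beta(l)-1)}\longrightarrow0.$$

The first inequality of (4) now gives $\limsup\omega(n)\le\delta$, and $\delta$ is arbitrary. This proves (25).

Finally, $\bar F_N(x_N)\le v_N+\Delta_N\le\inf\bar F_N+2\Delta_N$, which gives (26). ∎

**Theorem 7.** *For every $c>0$ there is a stationary ergodic sequence, with values in a finite set $A$, that satisfies (H-1) with $l_0=0$ and $\alpha(l)=1+c\,l^{-1/4}$ and has the following property. For some $\varepsilon_0>0$ and some nonempty sets $X_N\subset A^N$, the optimal values*

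$$v_N=\min_{x\in X_N}\frac1N\sum_{k=1}^N\mathbf 1\{x_k\ne\xi_k\}$$

*satisfy*

$$\lim_{N\to\infty}P\{v_N\ge\varepsilon_0\}=1,\qquad\lim_{N\to\infty}\frac1N\ln P\{v_N=0\}=0.\tag{27}$$

*In particular, $P\{|v_N-Ev_N|\ge\varepsilon_0/2\}$ does not decrease exponentially, and the sequence is not Bernoulli.*

*Proof.* Take the laws from Theorem 5, and let $\{\xi_i\}$ have law $\mu$. By (i), all these laws are ergodic.

Fix $k$. By (iii) and weak compactness, there are weak neighbourhoods $O_k$ of $\mu$ and $O_k'$ of $\mu^{(k)}$ with the following property. Under every stationary coupling of a law in $O_k$ with a law in $O_k'$, the letters at $0$ differ with probability at least $\varepsilon_0$.

For $y\in A^N$, let $\Pi_y$ be the law of a uniformly random shift of the periodic extension of $y$. Shifting two words together gives a stationary coupling. Hence $d(y,x)\ge\varepsilon_0$ whenever $\Pi_y\in O_k$ and $\Pi_x\in O_k'$.

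Put $X_N^k=\{x\in A^N:\Pi_x\in O'_k\}$. By the ergodic theorem, there are $N_1<N_2<\cdots$ such that

$$\mu_N\{y:\Pi_y\in O_k\}\ge1-1/k,\qquad\mu_N^{(k)}(X_N^k)\ge1/2\qquad(N\ge N_k).$$

Let $X_N=X_N^k$ for $N_k\le N<N_{k+1}$, and let $X_N=A^N$ for $N<N_1$. For $N_k\le N<N_{k+1}$, these bounds and (ii) give

$$P\{v_N\ge\varepsilon_0\}\ge1-1/k,\qquad P\{v_N=0\}=\mu_N(X_N)\ge\tfrac12(1-1/s_k)^N.$$

This proves (27).

For large $N$ we have $Ev_N\ge\varepsilon_0/2$, so $\{v_N=0\}$ is contained in $\{|v_N-Ev_N|\ge\varepsilon_0/2\}$. If the sequence were Bernoulli, Theorems 1 and 4 would make this event exponentially unlikely, contrary to (27). ∎

The failure also affects the minimum points. Add to $X_N$ one decision $x^*$ with constant loss $\varepsilon_0/2$. For large $N$, every other decision has expected loss at least $Ev_N\ge3\varepsilon_0/4$. So $x^*$ is the unique solution of (1), with a gap that does not shrink. By (27), the empirical solution equals $x^*$ with probability tending to one, but its error probability is $e^{-o(N)}$.

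We have not determined the best power $\kappa$ in Theorem 6. Nor have we classified the rates that are $o(l^{-1/4})$ but not $O(l^{-\theta})$ for any $\theta>1/4$.

## Bibliography

1. Kaniovski, Yu.M., King, A.J. and Wets, R.J-B., *Probabilistic bounds (via large deviations) for the solutions of stochastic programming problems*, Ann. Oper. Res. 56, 189–208, 1995.
2. Knopov, P.S. and Kasitskaya, E.J., *On large deviations in estimation problem with dependent observations*, Theory Stoch. Process. 11 (27), no. 3–4, 97–103, 2005.
3. Chiyonobu, T. and Kusuoka, S., *The large deviation principle for hypermixing processes*, Probab. Theory Related Fields 78, 627–649, 1988.
4. Deuschel, J.-D. and Stroock, D.W., *Large Deviations*, Academic Press, Boston, 1989.
5. McDiarmid, C., *On the method of bounded differences*, Surveys in Combinatorics, Cambridge Univ. Press, 148–188, 1989.
6. Marton, K., *Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration*, Ann. Probab. 24, 857–866, 1996.
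7. Samson, P.-M., *Concentration of measure inequalities for Markov chains and Φ-mixing processes*, Ann. Probab. 28, 416–461, 2000.
8. Kontorovich, L. and Ramanan, K., *Concentration inequalities for dependent random variables via the martingale method*, Ann. Probab. 36, 2126–2158, 2008.
9. Marton, K. and Shields, P.C., *The positive-divergence and blowing-up properties*, Israel J. Math. 86, 331–348, 1994.
10. Friedman, N.A. and Ornstein, D.S., *On isomorphism of weak Bernoulli transformations*, Adv. Math. 5, 365–394, 1970.
11. Martin, N.F.G., *The Rosenblatt mixing condition and Bernoulli shifts*, Ann. Probab. 2, 333–338, 1974.
12. Bradley, R.C., *Basic properties of strong mixing conditions. A survey and some open questions*, Probab. Surv. 2, 107–144, 2005.
13. Shields, P.C., *The Ergodic Theory of Discrete Sample Paths*, Amer. Math. Soc., Providence, 1996.
14. Ricard, É. and Xu, Q., *A noncommutative martingale convexity inequality*, Ann. Probab. 44, 867–882, 2016.
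15. Ahlswede, R. and Gács, P., *Spreading of sets in product spaces and hypercontraction of the Markov operator*, Ann. Probab. 4, 925–939, 1976.
16. Carlen, E.A. and Cordero-Erausquin, D., *Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities*, Geom. Funct. Anal. 19, 373–405, 2009.
17. Austin, T., *Measure concentration and the weak Pinsker property*, Publ. Math. IHÉS 128, 1–119, 2018.
18. Ornstein, D.S. and Shields, P.C., *An uncountable family of K-automorphisms*, Adv. Math. 10, 63–88, 1973.
19. Chor, B. and Goldreich, O., *Unbiased bits from sources of weak randomness and probabilistic communication complexity*, SIAM J. Comput. 17, 230–261, 1988.
20. Davì, F., Dziembowski, S. and Venturi, D., *Leakage-resilient storage*, Lecture Notes in Comput. Sci. 6280, Springer, 121–137, 2010.
21. Finner, H., *A generalization of Hölder's inequality and some probability inequalities*, Ann. Probab. 20, 1893–1901, 1992.
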